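# Bagged Polynomial Regression on Redundant Features: How Many Features Does a Bag Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction problems in remote sensing often have many covariates that are computed from a few raw signals. Bagged polynomial regression (BPR) averages polynomial fits on small random groups of such covariates. We ask how large the groups must be. When the covariates are random polynomials of an $m$-dimensional signal on a product of spheres, we determine the risk of unpenalized BPR up to constants. With $n$ observations, smoothness $s$, degree $J$ and $M$ bags of $m+\kappa$ features, $1\le\kappa\le m$, the risk is of order $J^m/n+J^{-2s}+J^{-2\kappa}+J^{-\kappa}/M$, provided there are at least as many covariates as bags. A single bag therefore needs $\min\{m+2s,2m+1\}$ features to reach the optimal $m$-dimensional rate, while a large ensemble needs $\min\{m+s,2m+1\}$. For marginal effects, $m+s$ drops to $m+s-1$, and bagging can turn an inconsistent estimator into a rate-optimal one. If the groups are fit jointly, $m+1$ features per group suffice at every smoothness.

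## 1. Introduction

Environmental data sets are often wide because their features are engineered. Vegetation indices and radar decompositions are formulas applied to a few measured bands, so the covariates lie on a low-dimensional set. For such data, Klosin and Vives-i-Bastida (2022) propose Bagged Polynomial Regression (BPR). It draws $M$ random groups of $F$ features, fits a polynomial on each, and averages the fits. In their crop classification study, ten bags that each see 50 of 174 features are as accurate as a neural network.

Smoothness alone cannot justify this procedure. If the covariates are independent and centered, $x_1\cdots x_{F+1}$ is orthogonal to every function of $F$ of them. Redundancy among the features removes this obstacle and raises a quantitative question: *if the features are generated by $m$ raw signals, how many must a bag contain for BPR to do as well as a researcher who observes the signals?*

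There are two obvious guesses. A generic group of $m+1$ features determines the signal almost surely, and a generic group of $2m+1$ features embeds the signal space. In the model of Section 2, the answer lies between these two and depends on the smoothness $s$ of the target.

| Estimator and target | Features per group for the optimal rate |
|---|---|
| BPR with a bounded number of bags | $F\ge\min\{m+2s,\ 2m+1\}$ |
| BPR with enough bags | $F\ge\min\{m+s,\ 2m+1\}$ |
| BPR with enough bags, marginal effects ($s>1$) | $F\ge\min\{m+s-1,\ 2m+1\}$ |
| Joint fit on $m+1$ or more disjoint groups | $F\ge m+1$ |

The first three conditions are necessary and sufficient. The last is sufficient.

Our first contribution is an approximation theorem. For $F=m+\kappa$ with $1\le\kappa\le m$, the image of the signal space under a bag can cross itself, and a polynomial must take the same value on both sheets at a crossing. At degree $J$ this costs a mean squared error of exact order $J^{-\kappa}$, for every nonconstant infinitely smooth target. Averaging over bags reduces it to exact order $J^{-2\kappa}$.

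Second, we derive matching finite-sample upper and lower bounds for the risk of BPR. They cover the regression function and its gradient, and they determine how many bags are needed.

Third, we separate BPR from Partitioned Polynomial Regression (PPR), the jointly fitted estimator that Klosin and Vives-i-Bastida use to motivate it. On the same groups of features, PPR can be rate-optimal while the average of the separate fits is slower by a power of $n$.

**Relation to the literature.** The closest work falls into three groups. The first concerns random subspace and random projection ensembles (Ho, 1998). The BPR bound of Klosin and Vives-i-Bastida (2022) and the general bound of Reeve and Kabán (2021, Theorem 1) charge the ensemble the mean approximation error of one member. In our model that error is of order $J^{-\kappa}$, so such bounds cannot reach the threshold $m+s$. For linear models it is known that averaging squares the shrinkage factors in the bias (Thanei, Heinze and Meinshausen, 2017, Theorem 4; see also Slawski, 2018, and LeJeune, Javadi and Baraniuk, 2020). We owe the squaring idea to that work. Its proof uses the fact that the expected projection is diagonal in the principal components. We have no such basis for polynomial dictionaries under a general design density.

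The second group concerns regression on manifolds. Intrinsic rates are attainable from all the covariates (Bickel and Li, 2007) or from a projection that nearly preserves distances (Guhaniyogi and Dunson, 2016). Below the embedding dimension, Schroer, Sauer, Ott and Yorke (1998) conjectured that self-intersections spoil prediction at resolution $\varepsilon$ on a set of measure $\varepsilon^{F-m}$. Barański, Gutman and Śpiewak (2024) proved the upper bound, up to an arbitrarily small loss in the exponent, for a single Lipschitz delay map. Our single-bag rate is the counterpart of that law for polynomial least squares. To our knowledge, the ensemble rates and the resulting thresholds are new.

The third group is series regression (Stone, 1982; Newey, 1997; Belloni, Chernozhukov, Chetverikov and Kato, 2015). Our upper bound on the estimation error follows its standard argument.

**Notation.** We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on the fixed ingredients of the model and on $F$ and $s$. They never depend on the sample size $n$, the number of covariates $d$, the degree $J$, or the number of groups. Proofs are in the Appendix.

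## 2. Theoretical results

The raw signal lies in a product of unit spheres
$$\mathcal Z=\mathbb S^{m_1}\times\dots\times\mathbb S^{m_q}\subset\mathbb R^{m+q},\qquad m=m_1+\dots+m_q,\quad m_i\ge1 .$$
This covers normalized vectors and periodic variables, and it removes boundary effects. Let $\mu$ be the uniform probability on $\mathcal Z$. Let $\mathcal P_k$ be the polynomials of total degree at most $k$ restricted to $\mathcal Z$, and $P_k$ the $L^2(\mu)$ projection onto $\mathcal P_k$, with $P_{-1}=0$. Smoothness is measured by the Sobolev norms
$$\|f\|_{(s)}^2=\sum_{k\ge0}(1+k)^{2s}\|(P_k-P_{k-1})f\|_{L^2(\mu)}^2,\qquad \mathcal G_s=\{g:\|g\|_{(s)}\le1\}.$$

**Assumption 1 (Sampling model).** *The pairs $(z_i,\epsilon_i)$, $i=1,\dots,n$, are i.i.d., and*
$$y_i=g(z_i)+\epsilon_i,\qquad E[\epsilon_i\mid z_i]=0 .$$
*The signal $z_i$ has a positive $C^\infty$ density $\rho$ with respect to $\mu$, and $E[\epsilon_i^2\mid z_i]$ lies between two positive constants.*

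**Assumption 2 (Redundant features).** *The covariates are $x_{ij}=h_j(z_i)$, $j=1,\dots,d$. The functions $h_j$ are i.i.d. elements of $\mathcal P_D$, for a fixed $D\ge2$, drawn independently of the sample. Their coefficients have a positive smooth density which, with all its derivatives, decays faster than any power. Any nondegenerate Gaussian law qualifies.*

The estimators use only $(y_i,x_i)$. For the analysis we regard a fitted function of $x$ as a function of $z$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\rho\,d\mu)$, and use two losses:
$$|f|_0=\|f\|,\qquad |f|_1=\big\|\,|\nabla f|\,\big\| .$$
Here $\nabla$ is the gradient along $\mathcal Z$. When the features are functionally dependent, the derivative in one feature with the others held fixed is not identified. The effect of moving the signal is identified, and $|\cdot|_1$ measures the error in these marginal effects.

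For a group $H=(h_1,\dots,h_F)$, let $V_H$ be the span of the monomials in $H$ of degree at most $J$, including the constant. Degree may mean total degree or degree in each feature; all results hold for both. In either case
$$V_H\subset\mathcal P_N,\qquad N=DFJ .$$
So the dictionary has of order $J^F$ terms, but its rank is $O(J^m)$. Let $\Pi_H$ be the $L^2(\rho\,d\mu)$ projection onto $V_H$, and let $r_H=g-\Pi_Hg$ be the approximation error. Put $\kappa=F-m$ and
$$\delta_J=\begin{cases}J^{-\kappa},&m<F\le2m,\\ 0,&F>2m.\end{cases}$$

**Theorem 2.1 (Approximation rates).** *Let Assumptions 1 and 2 hold, let $\nu\in\{0,1\}$, and let $E$ average over $H$.*

*(a) If $F>m$ and $s>\nu$, then uniformly over $g\in\mathcal G_s$,*
$$E|r_H|_\nu^2\lesssim J^{2\nu}\big(\delta_J+J^{-2s}\big),\qquad |Er_H|_\nu^2\lesssim\delta_J^2+J^{2\nu-2s}.$$

*(b) If $m<F\le2m$, then for every nonconstant $g\in C^\infty(\mathcal Z)$ and all large $J$,*
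$$E|r_H|_\nu^2\asymp J^{2\nu-\kappa},\qquad |Er_H|_\nu^2\asymp J^{-2\kappa}.$$

*(c) If $F\le m$, then $E\|r_H\|^2\gtrsim1$ for every nonconstant $g\in C^\infty(\mathcal Z)$.*

*In (b) and (c) the constants may depend on $g$.*

The exponents have a geometric reading. The points that a bag confuses with another point form a set of codimension $\kappa$. A polynomial of degree $J$ resolves distances of order $1/J$, so it errs by a constant on a tube of volume $J^{-\kappa}$ around this set. Different bags have different tubes. Their average therefore errs by about $J^{-\kappa}$ everywhere, which gives a squared error of $J^{-2\kappa}$.

This picture is not a proof, because least squares polynomials are global and their errors are not confined to the tube. The proof first finds a large ideal of polynomials that a bag reproduces exactly. It then shows that the averaged residual $Er_H$ is as smooth as $g$, uniformly in $J$, although the individual residuals are not.

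To pass to estimators, let $I_1,\dots,I_M$ be subsamples of size $S$, chosen independently of the data. We assume $\theta n\le S\le n$ for a fixed $\theta>0$, and $n\ge2$. Call $J\ge1$ *admissible* if $J^m\log(nM)\le c_0n$, where $c_0$ is a small constant. For admissible $J$, Lemma A.5 shows that the event
$$\mathcal E=\Big\{\frac1S\sum_{i\in I_b}f(z_i)^2\ge\frac12\|f\|^2\ \text{ for all }f\in\mathcal P_N\text{ and all }b\le M\Big\}$$
has probability at least $1-1/n$. On $\mathcal E$, least squares fits are unique as functions on $\mathcal Z$, even when their coefficients are not. The event involves neither $g$, the noise, nor the features. We study the risk
$$\mathcal R_\nu(\hat g)=\sup_{g\in\mathcal G_s}E\big[\,|\hat g-g|_\nu^2\ \big|\ \mathcal E\big],$$
where the expectation covers the sample, the features and the random groups. The benchmark is the *oracle rate* $n^{-2(s-\nu)/(2s+m)}$, the classical optimal rate for $m$ observed regressors (Stone, 1982).

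**Definition 1 (PPR; Klosin and Vives-i-Bastida, 2022).** *Fix $B$ disjoint groups $H_1,\dots,H_B$ of $F$ features. PPR is the least squares fit over $V_{H_1}+\dots+V_{H_B}$ on the full sample, so that $M=1$ and $S=n$.*

**Theorem 2.2 (Rates for PPR).** *Let Assumptions 1 and 2 hold, with $F>m$ and $B>m/\kappa$. For $\nu\in\{0,1\}$, $s>\nu$ and admissible $J$,*
$$\mathcal R_\nu(\hat g^{\rm PPR})\asymp J^{2\nu}\Big(\frac{J^m}{n}+J^{-2s}\Big).$$
*In particular, $J\asymp n^{1/(2s+m)}$ gives the oracle rate.*

With more than $m/\kappa$ groups, no point is confused by all of them. A joint fit can rely on a different group in each region, so it pays nothing for the crossings.

## 3. Bagged Polynomial Regression with Random Projections

We analyze the algorithm of Klosin and Vives-i-Bastida (2022) with squared loss and no ridge penalty.

> **Algorithm 1 (BPR).** Independently for $b=1,\dots,M$:
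> 1. Draw a uniform subset of $F$ of the $d$ features, and call it $H_b$.
> 2. Draw a uniform subset $I_b$ of $S$ of the $n$ observations.
> 3. Let $\hat g_b$ be the least squares fit over $V_{H_b}$ on $I_b$.
>
> Return $\hat g^{\rm BPR}=M^{-1}\sum_b\hat g_b$.

The next theorem is our main result.

**Theorem 3.1 (Exact rates for BPR).** *Let Assumptions 1 and 2 hold. Let $\nu\in\{0,1\}$, $s>\nu$ and $M\le d$, and let $J$ be admissible. If $F>m$, then*
$$\mathcal R_\nu(\hat g^{\rm BPR})\asymp J^{2\nu}\Big(\frac{J^m}{n}+J^{-2s}+\frac{\delta_J}{M}\Big)+\delta_J^2. \tag{3.1}$$
*If $F\le m$, then $\mathcal R_\nu(\hat g^{\rm BPR})\gtrsim1$.*

The first two terms are the estimation and approximation errors of a series regression on the signal itself. The third is the part of the crossing error that more bags remove. The fourth remains however many bags are used.

The condition $M\le d$ only controls the overlap between bags, and (3.1) holds for every $M$ when the groups are independent. One such case is the average of separate fits on the disjoint groups of Definition 1. Another is Gaussian random projection. Suppose the covariates are fixed polynomials that span $\mathcal P_D$, and each bag uses $F$ fresh standard Gaussian linear combinations of them. Then the combinations satisfy Assumption 2, and (3.1) holds with $d$ fixed.

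For $F>2m$, one bag already attains the oracle rate. The corollaries treat the remaining range, under the assumptions of Theorem 3.1 and with $\log M\lesssim\log n$.

**Corollary 3.1 (Optimized rate).** *Let $1\le\kappa\le m$. Some admissible degree gives $\mathcal R_0\lesssim n^{-2s/(2s+m)}$ if and only if*
$$\kappa\ge s\qquad\text{and}\qquad M\gtrsim n^{(2s-\kappa)/(2s+m)}.$$
*The smallest risk over admissible degrees is of order $n^{-2s^*/(2s^*+m)}$, where $s^*=\min\{s,\kappa/2\}$ if $M$ is bounded and $s^*=\min\{s,\kappa\}$ if $M\ge\sqrt n$.*

Each feature beyond the first $m$ thus lets one bag exploit half a derivative of $g$. It lets the ensemble exploit a full derivative.

**Corollary 3.2 (Marginal effects).** *Let $1\le\kappa\le m$ and $s>1$. Some admissible degree gives $\mathcal R_1\lesssim n^{-2(s-1)/(2s+m)}$ if and only if*
$$\kappa\ge s-1\qquad\text{and}\qquad M\gtrsim n^{(2s-\kappa)/(2s+m)}.$$
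*If $\kappa\le2$ and $M$ is bounded, then $\mathcal R_1\gtrsim1$ for every admissible degree.*

Bagging matters more for slopes than for levels. Differentiation multiplies the squared crossing error of one bag by $J^2$. It leaves the order of the averaged crossing error unchanged, because that error is a smooth function.

## 4. Example: six raw signals

Take $m=6$ and $s=2$, so that the oracle rate is $n^{-2/5}$. Guaranteeing an embedding would take 13 features. Theorem 2.2 and Corollary 3.1 give the following risks at the best degree.

| $F$ | Bounded $M$ | $M\ge\sqrt n$ | Bags needed for $n^{-2/5}$ | PPR, $B\ge7$ |
|---|---|---|---|---|
| 7 | $n^{-1/7}$ | $n^{-1/4}$ | not attainable | $n^{-2/5}$ |
| 8 | $n^{-1/4}$ | $n^{-2/5}$ | $n^{1/5}$ | $n^{-2/5}$ |
| 9 | $n^{-1/3}$ | $n^{-2/5}$ | $n^{1/10}$ | $n^{-2/5}$ |
| 10 | $n^{-2/5}$ | $n^{-2/5}$ | $1$ | $n^{-2/5}$ |

At $F=7$, a bounded ensemble predicts consistently, yet its risk for marginal effects does not tend to zero. With $M\asymp n^{3/10}$ bags, the marginal effects are estimated at their oracle rate $n^{-1/5}$. Consistent prediction by a small ensemble therefore does not imply that its slopes are reliable.

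## 5. Conclusion

On redundant polynomial features, the cost of small bags comes from the self-intersections of the projected signal space. Averaging squares this cost. Below the embedding dimension, it halves the number of surplus features that a bag needs, from $2s$ to $s$. Joint fitting removes the cost altogether.

Our results concern unpenalized least squares with growing degree and features measured without noise. They do not cover the penalized degree-two classifier used in the crop study. The proof uses the rotations of $\mathcal Z$, and we leave open signal spaces with boundary. For $M>d$, the proof gives the lower bound in (3.1) as stated and the upper bound with $d$ in place of $M$. The exact order in that range is also open.

## Appendix A: Proofs of Results

Write $Q_H=I-\Pi_H$ and $R=EQ_H$, so that $r_H=Q_Hg$ and $Er_H=Rg$. Put $L=\lfloor J/4\rfloor$ and $\ell=\lfloor J/8\rfloor$. The norms of $L^2(\mu)$ and $L^2(\rho\,d\mu)$ are equivalent.

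The group $G=\prod_iSO(m_i+1)$ acts transitively on $\mathcal Z$, and it acts on functions by $\tau_af(z)=f(a^{-1}z)$. The letter $X$ denotes any of the infinitesimal rotations in a coordinate plane of one factor. Both $\tau_a$ and $X$ preserve every $\mathcal P_k$. We use three standard consequences of the decomposition into spherical harmonics (Dai and Xu, 2013, Chapter 1).

**(F1)** $K_k:=\dim\mathcal P_k\asymp k^m$ for $k\ge1$. By invariance, an $L^2(\mu)$-orthonormal basis of $\mathcal P_k$ satisfies $\sum_j|f_j|^2\equiv K_k$. Hence $f(z)^2\le\xi^2\|f\|^2$ on $\mathcal P_N$, where $\xi^2=K_N/\min\rho\asymp J^m$.

**(F2)** $|\nabla f|^2=\sum_X(Xf)^2$. For integer $t$, the norm $\|f\|_{(t)}$ is equivalent to the classical Sobolev norm, and to the sum of $\|X_1\cdots X_jf\|$ over all products of $j\le t$ rotations.

**(F3)** Let $t'\ge t\ge0$ and $k\ge1$. Then
$$\|P_kf\|_{(t')}\lesssim k^{t'-t}\|f\|_{(t)},\qquad\|f-P_kf\|_{(t)}\lesssim k^{t-t'}\|f\|_{(t')}.$$
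Also $\|f-P_kf\|\lesssim|f|_1/(k+1)$ for $k\ge0$. If $f$ is $C^\infty$, then $\|f-P_kf\|_\infty$ decays faster than any power of $k$.

Since $\Pi_H$ is a contraction with values in $\mathcal P_N$, (F3) gives, for $J\ge8$, $s>\nu$ and every $H$,
$$|Q_H(g-P_\ell g)|_\nu\lesssim|g-P_\ell g|_\nu+J^\nu\|g-P_\ell g\|\lesssim J^{\nu-s}\|g\|_{(s)}. \tag{A.1}$$

### A.1. Proof of Theorem 2.1

The first lemma identifies polynomials that a bag reproduces exactly. In it, all spaces have complex coefficients, and $\mathcal P=\bigcup_k\mathcal P_k$. This is the coordinate ring of the product $\mathcal Z_{\mathbb C}$ of complex spheres, a smooth irreducible variety of dimension $m$. The dimension count in Step 3 is the classical one for generic projections.

**Lemma A.1.** *Let $F>m$, let $A_H=\mathbb C[h_1,\dots,h_F]$, and define the conductor ideal*
$$\mathcal I_H=\{\psi\in\mathcal P:\psi\mathcal P\subset A_H\}.$$
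*There are constants $k_0,k_1,C$, independent of the features, such that the following hold almost surely.*

*(i) $\mathcal I_H\cap\mathcal P_k\subset V_H$ whenever $k+k_0\le J$.*

*(ii) If $F\le2m$, then $\mathcal I_H\cap\mathcal P_k$ has codimension at most $Ck^{m-\kappa}$ in $\mathcal P_k$ for all $k\ge1$. If $F>2m$, then $\mathcal I_H=\mathcal P$.*

*(iii) For $B_0=\lfloor m/\kappa\rfloor+1$ independent groups, there are $\psi_b\in\mathcal I_{H_b}\cap\mathcal P_{k_1}$ with $\psi_1+\dots+\psi_{B_0}=1$.*

*Proof.* Steps 1–3 prove the claims for *general* features, meaning those outside a proper algebraic subset, with constants that may depend on the features. Step 4 removes this dependence.

*Step 1: degrees.* Consider the graded rings
$$\widetilde{\mathcal P}=\bigoplus_{k\ge0}\mathcal P_kT^k\ \supset\ \widetilde A=\mathbb C[T,h_1T^D,\dots,h_FT^D].$$
The quotient $\widetilde{\mathcal P}/(T)=\bigoplus_k\mathcal P_k/\mathcal P_{k-1}$ is generated in degree one. By (F1), its projective variety has dimension $m-1$. So $m$ general forms of degree $D$ have no common zero on it, and $\widetilde{\mathcal P}/(T,h_1T^D,\dots,h_FT^D)$ is finite-dimensional. By induction on degree, lifts of a homogeneous basis of this quotient generate $\widetilde{\mathcal P}$ as an $\widetilde A$-module. Setting $T=1$ shows that $\mathcal P$ is a finitely generated $A_H$-module.

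The module $\widetilde{\mathcal P}/\widetilde A$ is Noetherian. Its elements that are killed by some power of $T$ are therefore all killed by one power $T^{k_0}$. If $f\in A_H\cap\mathcal P_k$, then $fT^{k'}\in\widetilde A$ for large $k'$, and hence $fT^{k+k_0}\in\widetilde A$. Thus $f$ is a polynomial in $H$ of total degree at most $k+k_0$. Since $\mathcal I_H\subset A_H$, this proves (i).

*Step 2: zeros of the conductor.* Call $z\in\mathcal Z_{\mathbb C}$ *bad for $H$* if $H(\tilde z)=H(z)$ for some $\tilde z\ne z$ in $\mathcal Z_{\mathbb C}$, or if $dH_z$ is not injective. We claim that every zero of $\mathcal I_H$ is bad.

Suppose $z$ is not bad. Let $\mathfrak m\subset\mathcal P$ be its maximal ideal, and let $\mathfrak n\subset A_H$ be the ideal generated by the $h_j-h_j(z)$. The only zero of $\mathfrak n\mathcal P$ is $z$, so $\mathfrak n\mathcal P$ contains a power of $\mathfrak m$. Injectivity of $dH_z$ gives $\mathfrak m=\mathfrak n\mathcal P+\mathfrak m^2$, and iterating yields $\mathfrak m=\mathfrak n\mathcal P$. Hence $\mathfrak n(\mathcal P/A_H)=\mathcal P/A_H$.

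By Nakayama's lemma (Atiyah and Macdonald, 1969, Corollary 2.5), some $\psi\in1+\mathfrak n$ annihilates the finitely generated module $\mathcal P/A_H$. Then $\psi\in\mathcal I_H$ and $\psi(z)=1$, which proves the claim.

*Step 3: dimensions.* The pairs $(z,H)$ with $z$ bad for $H$ form a constructible set. Fix $z$. For each $\tilde z\neq z$, the equation $H(\tilde z)=H(z)$ imposes $F$ independent linear conditions on $H$. So does $dH_zv=0$ for each tangent direction $v$. The points $\tilde z$ have $m$ parameters and the directions have $m-1$. The groups for which $z$ is bad therefore have codimension at least $\kappa$.

Letting $z$ vary, the theorem on fiber dimensions shows that the bad set of a general $H$ has dimension at most $m-\kappa$, and is empty if $\kappa>m$. The codimension of $\mathcal I_H\cap\mathcal P_k$ in $\mathcal P_k$ is eventually a polynomial in $k$ whose degree is the dimension of the zero set of $\mathcal I_H$ (Cox, Little and O'Shea, 2015, Chapter 9). An ideal without zeros is all of $\mathcal P$. This proves (ii).

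Similarly, the tuples $(H_1,\dots,H_{B_0})$ with a common bad point have codimension at least $B_0\kappa-m>0$. For a general tuple, the Nullstellensatz gives $\sum_b\mathcal I_{H_b}=\mathcal P$, which is (iii).

*Step 4: uniform constants.* Expand the features in a basis of $\mathcal P_D$ made of monomials. Almost surely their coefficients are algebraically independent over $\mathbb Q$. Fix one such collection that is also general, and take its constants $k_0,k_1,C$.

Any other algebraically independent collection is the image of this one under a field automorphism of $\mathbb C$, as one sees by extending both to transcendence bases. Apply the automorphism to the coefficients of polynomials. It fixes the equations of $\mathcal Z_{\mathbb C}$, so it induces a semilinear ring automorphism of $\mathcal P$. This map preserves each $\mathcal P_k$ and the dimensions of subspaces. It carries $A_H$, $V_H$ and $\mathcal I_H$ to the corresponding objects of the other collection. The same constants therefore work for both. ∎

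Let $\varphi$ be the density of $H$ on $\mathcal P_D^F$. Define
$$|H|^2=\sum_j\|h_j\|^2_{L^2(\mu)},\qquad w(H)=(1+|H|)^{-FK_D-1},\qquad\Lambda(f)^2=\int\|Q_Hf\|^2w(H)\,dH .$$
The measure $w(H)\,dH$ is finite and invariant under $G$. Thus $\Lambda$ is a seminorm with $\Lambda(f)\lesssim\|f\|$. By Assumption 2, $\varphi(\tau_a^{-1}H)$ and each of its derivatives in $a$ are $O(w(H))$, uniformly in $a$.

**Lemma A.2.** *Let $F>m$ and let $J$ exceed a constant. Almost surely, $\dim V_H\ge K_L$ and $\|Q_Hu\|^2\lesssim\delta_J\|u\|_\infty^2$ for all $u\in\mathcal P_L$. Moreover,*
$$E\|Q_Hu\|^2\lesssim\Lambda(u)^2\lesssim\delta_J\|u\|^2,\qquad u\in\mathcal P_L. \tag{A.2}$$

*Proof.* Let $(f_j)$ be an $L^2(\mu)$-orthonormal basis of $\mathcal I_H\cap\mathcal P_L$, and put
$$\psi_H=K_L^{-1}\sum_jf_j\bar f_j .$$
This is an analogue of the partial density functions of complex geometry (Ross and Singer, 2017). It is real, and it belongs to $\mathcal I_H\cap\mathcal P_{2L}$ because $\mathcal I_H$ is an ideal. Complete $(f_j)$ to an orthonormal basis of $\mathcal P_L$. Then (F1) and Lemma A.1(ii) give
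$$0\le\psi_H\le1,\qquad\int(1-\psi_H)^2d\mu\le\int(1-\psi_H)\,d\mu\lesssim\delta_J .$$
For large $J$ we have $3L+k_0\le J$, so $\psi_H\mathcal P_L\subset V_H$ by Lemma A.1(i). Also $\psi_H\ne0$, so multiplication by $\psi_H$ is injective and $\dim V_H\ge K_L$. Approximating $u$ by $\psi_Hu$ gives the bound in terms of $\|u\|_\infty$.

For each $a\in G$, the function $(\tau_a\psi_H)u=\tau_a(\psi_H\tau_a^{-1}u)$ lies in $V_{\tau_aH}$. Under Haar probability on $G$, the point $a^{-1}z$ has law $\mu$ for every $z$. Hence
$$\int_G\|Q_{\tau_aH}u\|^2da\le\int_G\|(1-\tau_a\psi_H)u\|^2da=\|u\|^2\int(1-\psi_H)^2d\mu .$$
Integrating against the invariant measure $w(H)\,dH$ proves (A.2). ∎

The next lemma is the squaring step. It combines duality, as in the Aubin–Nitsche argument for finite elements, with bounds on iterated commutators, as in Beals (1977).

**Lemma A.3.** *Under the conditions of Lemma A.2, for each integer $t\ge0$ and all $u\in\mathcal P_\ell$,*
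$$|Ru|_\nu\lesssim\delta_J\|u\|_{(\nu)}+J^{-t}\|u\|_{(t+\nu)}.$$

*Proof.* Let $R^\sharp$ denote either $R$ or a commutator $[X,R]=XR-RX$. These operators map polynomials to polynomials.

*Step 1: $R^\sharp$ preserves smoothness.* Let $\rho_a=\tau_a\rho$. Let $\Pi_{H,a}$ and $\Pi_H^\mu$ be the projections onto $V_H$ in $L^2(\rho_ad\mu)$ and $L^2(\mu)$. Since $\tau_a\Pi_H\tau_a^{-1}=\Pi_{\tau_aH,a}$, a change of variables gives
$$\tau_aR\tau_a^{-1}=\int(I-\Pi_{H,a})\,\varphi(\tau_a^{-1}H)\,dH. \tag{A.3}$$
Regarding $\rho_a$ as a multiplication operator, the normal equations read
$$\Pi_{H,a}=\big(\Pi^\mu_H\rho_a|_{V_H}\big)^{-1}\Pi^\mu_H\rho_a .$$
The inverse has $L^2(\mu)$ operator norm at most $1/\min\rho$, and $a\mapsto\rho_a$ is smooth in the uniform norm. So each derivative of $\Pi_{H,a}$ in $a$ has operator norm bounded independently of $H$ and $J$. By domination with $w$, each derivative of (A.3) is bounded independently of $J$.

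Along products of one-parameter rotation groups, the mixed derivatives of $\tau_aR\tau_a^{-1}$ at the identity are the commutators $[X_1,[X_2,\dots,[X_j,R]\dots]]$. These are therefore bounded on $L^2$. Moving rotations past $R^\sharp$ one at a time and using (F2), we obtain
$$\|R^\sharp u\|_{(t)}\lesssim\|u\|_{(t)}. \tag{A.4}$$

*Step 2: $R^\sharp$ is small at low degrees.* We claim that
$$|\langle R^\sharp u,v\rangle|\lesssim\delta_J\|u\|\|v\|,\qquad u,v\in\mathcal P_\ell. \tag{A.5}$$
For $R$ this follows from (A.2), because $\langle Ru,v\rangle=E\langle Q_Hu,Q_Hv\rangle$.

For $[X,R]$, put $\eta=X\rho/\rho$. Differentiating the normal equations shows that the derivative of $\Pi_{H,a}$ at the identity in the direction $X$ is $\Pi_H\eta Q_H$. Let $\dot\varphi$ be the corresponding derivative of $\varphi(\tau_a^{-1}H)$. Then (A.3) gives
$$\langle[X,R]u,v\rangle=\int\langle Q_Hu,Q_Hv\rangle\,\dot\varphi\,dH-\int\langle Q_Hu,\ Q_H(\eta v)-\eta Q_Hv\rangle\,\varphi\,dH .$$
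Its absolute value is at most a constant times $\Lambda(u)\{\Lambda(v)+\Lambda(\eta v)\}$. Since $(P_\ell\eta)v\in\mathcal P_L$ and $\eta$ is smooth, (A.2) and (F3) give
$$\Lambda(\eta v)\lesssim\Lambda\big((P_\ell\eta)v\big)+\|\eta-P_\ell\eta\|_\infty\|v\|\lesssim J^{-\kappa/2}\|v\|.$$
As $\delta_J^{1/2}J^{-\kappa/2}=\delta_J$, this proves (A.5).

*Step 3: conclusion.* Let $f=R^\sharp u$. By (A.5), (F3) and (A.4),
$$\|f\|^2=\langle f,P_\ell f\rangle+\langle f,f-P_\ell f\rangle\lesssim\big(\delta_J\|u\|+J^{-t}\|u\|_{(t)}\big)\|f\|.$$
Taking $R^\sharp=R$ gives the case $\nu=0$. For $\nu=1$, apply this bound to both terms of $XRu=R(Xu)+[X,R]u$ and sum over $X$. ∎

**Lemma A.4.** *Let $m\le F\le2m$, and let $g\in C^\infty$ be nonconstant. For large $J$, $E\|r_H\|^2\gtrsim J^{-\kappa}$. If $\kappa\ge1$, then also $E|r_H|_1^2\gtrsim J^{2-\kappa}$.*

*Proof.* *Step 1: a stable crossing.* Choose points $z^1,z^2\in\mathcal Z$ with $g(z^1)\ne g(z^2)$. On $\mathcal Z$, the function $|z-z^2|^2$ is affine in $z$. It vanishes with its gradient at $z^2$ and is positive at $z^1$. Its products with affine functions therefore realize any value and gradient at $z^1$, while vanishing with their gradient at $z^2$. The same holds with the two points exchanged.

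Since $D\ge2$ and $m\le F\le2m$, we can thus choose $H^0\in\mathcal P_D^F$ with $H^0(z^1)=H^0(z^2)$, whose differentials at the two points are injective and have ranges that together span $\mathbb R^F$. The map $(z,\tilde z)\mapsto H^0(z)-H^0(\tilde z)$ is then a submersion at $(z^1,z^2)$.

The implicit function theorem provides a neighborhood $\mathcal U$ of $H^0$ and a ball $\mathbb B\subset\mathbb R^{m-\kappa}$ such that, for $H\in\mathcal U$, the nearby solutions of $H(z)=H(\tilde z)$ are parametrized by
$$(\gamma_1^H,\gamma_2^H):\mathbb B\to\mathcal Z\times\mathcal Z,$$
jointly smoothly in $H$ and the parameter. If $\kappa=m$, then $\mathbb B$ is a point of unit mass.

A tangent vector $(v_1,v_2)$ to the solution set satisfies $dH^0v_1=dH^0v_2$, so if one component vanishes then both do. Each $\gamma_j^{H^0}$ is therefore an immersion at the center of $\mathbb B$. After shrinking $\mathcal U$ and $\mathbb B$, the maps $\gamma_j^H$ are uniformly bi-Lipschitz and $|g\circ\gamma_1^H-g\circ\gamma_2^H|\gtrsim1$. Since $\varphi>0$, we have $P(H\in\mathcal U)>0$.

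*Step 2: a trace bound.* For $f\in\mathcal P_k$ with $k\ge1$, uniformly over $H\in\mathcal U$,
$$\int_{\mathbb B}(f\circ\gamma_j^H)^2\lesssim k^\kappa\|f\|^2. \tag{A.6}$$
To see this, cover $\mathcal Z$ by balls $O$ of radius of order $1/k$ whose doubles have bounded overlap. The preimage of each ball in $\mathbb B$ has measure $O(k^{\kappa-m})$. The rescaled Sobolev embedding gives
$$\sup_Of^2\lesssim k^m\sum_{i=0}^mk^{-2i}\int_{2O}|\nabla^if|^2d\mu .$$
Sum over the balls and use $\|f\|_{(i)}\lesssim k^i\|f\|$.

*Step 3: conclusion.* Let $H\in\mathcal U$ and $f=Q_HP_\ell g\in\mathcal P_N$. Every element of $V_H$ agrees along $\gamma_1^H$ and $\gamma_2^H$, and $P_\ell g\to g$ uniformly. So $|f\circ\gamma_1^H-f\circ\gamma_2^H|\gtrsim1$ for large $J$, and (A.6) yields $\|f\|^2\gtrsim J^{-\kappa}$.

If $\kappa\ge1$, Lemma A.2 also gives $\|f\|\lesssim J^{-\kappa/2}$ almost surely. For $1\le k\le N$, apply (A.6) separately to $P_kf$ and to $f-P_kf$:
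$$1\lesssim k^{\kappa/2}\|f\|+N^{\kappa/2}\|f-P_kf\|\lesssim(k/J)^{\kappa/2}+J^{\kappa/2}k^{-1}|f|_1 .$$
Take $k=\lfloor\alpha J\rfloor$ for a small constant $\alpha$. The first term is absorbed, and $|f|_1\gtrsim J^{1-\kappa/2}$. Finally, by (A.1), $|r_H-f|_\nu$ decays faster than any power of $J$, uniformly in $H$. ∎

We now complete the proof of the theorem.

*Part (a).* For bounded $J$, the claims follow from $|Q_Hg|_\nu\lesssim|g|_\nu+J^\nu\|g\|$. For large $J$, let $u=P_\ell g$. Since $Q_Hu\in\mathcal P_N$, (F3) and (A.2) give $E|Q_Hu|_\nu^2\lesssim J^{2\nu}\delta_J$. With $t=\lceil s\rceil$ we have $\|u\|_{(t+\nu)}\lesssim J^{t+\nu-s}$, so Lemma A.3 gives $|Ru|_\nu\lesssim\delta_J+J^{\nu-s}$. The remainder $g-u$ is covered by (A.1).

*Part (b).* The upper bounds follow from (a) with $s$ large. The lower bound on $E|r_H|_\nu^2$ is Lemma A.4. Next,
$$\|Rg\|\,\|g\|\ge\langle Rg,g\rangle=E\|r_H\|^2\gtrsim J^{-\kappa}.$$
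Since $Rg$ is orthogonal to constants, $\|Rg\|\le\|Rg-P_0Rg\|\lesssim|Rg|_1$. This gives the lower bound for both values of $\nu$.

*Part (c).* Apply Lemma A.4 with $F=m$. Removing features or lowering the degree shrinks $V_H$, so it cannot reduce $\|r_H\|$. ∎

### A.2. Proof of Theorem 2.2

The following lemma treats the estimation error of both estimators. Write $E_{\mathcal E}$ for expectation given $\mathcal E$.

**Lemma A.5.** *For admissible $J$, $P(\mathcal E)\ge1-1/n$. Let $V_1,\dots,V_M\subset\mathcal P_N$ be random subspaces, independent of the $(z_i,\epsilon_i)$ and of the subsamples. Let $\hat g$ be the average of the least squares fits over $V_b$ on $I_b$. Let $\bar r$ be the average of the residuals $r_b$ of $g\in\mathcal G_s$ after $L^2(\rho\,d\mu)$ projection onto $V_b$. Then*
$$E_{\mathcal E}|\hat g-g|_\nu^2\lesssim\frac{J^{m+2\nu}}n+E|\bar r|_\nu^2 .$$
*The reverse inequality holds if $J$ exceeds a constant and $\dim V_b\ge K_L$ for all $b$.*

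*Proof.* We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). For $S$ i.i.d. vectors in $\mathbb R^K$ with identity second moment and length at most $\xi$, the sample second moment has an eigenvalue below $1/2$ with probability at most $Ke^{-S/(8\xi^2)}$. By (F1), for small $c_0$,
$$P(\mathcal E^c)\le MK_Ne^{-S/(8\xi^2)}\le1/n .$$

Let $p_b$ be the vector of functions in an orthonormal basis of $V_b$, so that $|p_b(z)|\le\xi$. Let $\Gamma_b=S^{-1}\sum_{i\in I_b}p_b(z_i)p_b(z_i)'$. On $\mathcal E$ we have $\Gamma_b\succeq I/2$, and
$$\hat g-g=-\bar r+W+U,\qquad U=\sum_i\epsilon_i\omega_i, \tag{A.7}$$
where
$$W=\frac1{MS}\sum_b\sum_{i\in I_b}p_b'\Gamma_b^{-1}p_b(z_i)\,r_b(z_i),\qquad\omega_i=\frac1{MS}\sum_{b:\,i\in I_b}p_b'\Gamma_b^{-1}p_b(z_i).$$
Given the signals, subspaces and subsamples, $U$ has mean zero. Therefore
$$E_{\mathcal E}|\hat g-g|_\nu^2=E_{\mathcal E}|W-\bar r|_\nu^2+E_{\mathcal E}|U|_\nu^2,\qquad E_{\mathcal E}|U|_\nu^2\asymp E_{\mathcal E}\sum_i|\omega_i|_\nu^2 .$$

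*Upper bound.* Given the subspaces and subsamples, the vectors $p_b(z_i)r_b(z_i)$, $i\in I_b$, are i.i.d. with mean zero and second moment at most $\xi^2\|r_b\|^2$. With $P(\mathcal E)\ge1/2$ and convexity in $b$, this gives $E_{\mathcal E}\|W\|^2\lesssim J^m/n$. Convexity also gives
$$\sum_i\|\omega_i\|^2\le\frac1{MS}\sum_b\operatorname{tr}\Gamma_b^{-1}\lesssim\frac{J^m}{n}.$$
Both $W$ and $U$ lie in $\mathcal P_N$, so (F3) yields
$$E_{\mathcal E}|W|_\nu^2+E_{\mathcal E}|U|_\nu^2\lesssim J^{m+2\nu}/n. \tag{A.8}$$
Since $\bar r$ is independent of $\mathcal E$, the upper bound follows.

*Lower bound.* Taking traces gives $\sum_i\omega_i(z_i)=M^{-1}\sum_b\dim V_b\ge K_L$. By (F1) and the Cauchy–Schwarz inequality,
$$\sum_i\|\omega_i\|^2\ge\xi^{-2}\sum_i\omega_i(z_i)^2\ge\frac{K_L^2}{n\xi^2}\gtrsim\frac{J^m}n .$$
Each least squares fit is a contraction in its empirical norm. So on $\mathcal E$ the map $y\mapsto\sum_iy_i\omega_i$ has squared operator norm at most $2/S$. Its composition with $P_k$ has rank at most $K_k$, and hence $\sum_i\|P_k\omega_i\|^2\lesssim k^m/n$. For $k=\lfloor\alpha J\rfloor$ with $\alpha$ small, (F3) then gives
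$$\sum_i|\omega_i|_1^2\gtrsim k^2\sum_i\|\omega_i-P_k\omega_i\|^2\gtrsim J^{m+2}/n .$$
Thus $E_{\mathcal E}|\hat g-g|_\nu^2\gtrsim J^{m+2\nu}/n$ for both values of $\nu$. Combining this with (A.8),
$$E|\bar r|_\nu^2\le2E_{\mathcal E}|W-\bar r|_\nu^2+2E_{\mathcal E}|W|_\nu^2\lesssim E_{\mathcal E}|\hat g-g|_\nu^2 .\qquad∎$$

Every estimator with values in $\mathcal P_N$ satisfies
$$\mathcal R_\nu(\hat g)\gtrsim J^{2\nu-2s}. \tag{A.9}$$
Indeed, take $g$ in the range of $P_{N+1}-P_N$ with $\|g\|_{(s)}=1$. Then $(I-P_N)(g-\hat g)=g$, and (F3) gives the bound. For bounded $J$, Lemma A.5 and (A.9) show that both sides of Theorem 2.2, and both sides of (3.1), are of order one. We may therefore assume that $J$ is large when proving them.

Let $V=\sum_bV_{H_b}$. For $u\in\mathcal P_L$, Lemma A.1(iii) gives $u=\sum_{b\le B_0}\psi_bu$. By Lemma A.1(i), the real part of $\psi_bu$ lies in $V_{H_b}$ once $L+k_1+k_0\le J$. Hence $\mathcal P_L\subset V\subset\mathcal P_N$ almost surely. As in (A.1), the residual $r$ of $g$ on $V$ satisfies $|r|_\nu\lesssim J^{\nu-s}$. Lemma A.5 with $M=1$, together with (A.9), proves the theorem. ∎

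### A.3. Proof of Theorem 3.1

Let $F>m$. By Lemmas A.2 and A.5, uniformly over $g\in\mathcal G_s$,
$$E_{\mathcal E}|\hat g^{\rm BPR}-g|_\nu^2\asymp\frac{J^{m+2\nu}}n+E|\bar r|_\nu^2,\qquad\bar r=\frac1M\sum_br_{H_b}. \tag{A.10}$$
Put $v=E|r_H-Rg|_\nu^2$, and condition on the feature indices of two different bags. Given the features they share, the two residuals are independent. They have the same conditional mean, because the features are i.i.d. and $V_H$ is symmetric in them. Their covariance in the inner product of $|\cdot|_\nu$ is therefore the variance of this conditional mean. It lies in $[0,v]$, and it vanishes if the bags are disjoint.

Two bags overlap with probability at most $F^2/d$. Hence
$$|Rg|_\nu^2+\frac vM\ \le\ E|\bar r|_\nu^2\ \le\ |Rg|_\nu^2+\Big(\frac1M+\frac{F^2}d\Big)v. \tag{A.11}$$
For independent groups the term $F^2/d$ is absent.

The upper bound in (3.1) follows from (A.10), (A.11), $M\le d$ and Theorem 2.1(a). For the lower bound, (A.10) supplies $J^{m+2\nu}/n$ and (A.9) supplies $J^{2\nu-2s}$. The left side of (A.11) is at least
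$$\max\{|Rg|_\nu^2,\ E|r_H|_\nu^2/M\}.$$
When $F\le2m$, Theorem 2.1(b), applied to one nonconstant affine $g\in\mathcal G_s$, supplies the remaining two terms.

Now let $F\le m$. Fix a nonconstant affine $g\in\mathcal G_s$ with $\langle g,1\rangle=0$. Then $|\langle f,g\rangle|\lesssim|f|_\nu$ for both values of $\nu$, by (F3) with $k=0$. From (A.7), (A.8) and Theorem 2.1(c),
$$E_{\mathcal E}\langle g-\hat g^{\rm BPR},g\rangle=E\|r_H\|^2-E_{\mathcal E}\langle W,g\rangle\ge C^{-1}-C\sqrt{J^m/n}.$$
For small $c_0$, the right side is bounded below by a positive constant. Jensen's inequality gives $\mathcal R_\nu\gtrsim1$. ∎

### A.4. Proof of Corollaries 3.1 and 3.2

The first two terms of (3.1) are both $O(n^{-2(s-\nu)/(2s+m)})$ if and only if $J\asymp n^{1/(2s+m)}$. This degree is admissible for large $n$. At this degree, the other two terms are no larger in order exactly when
$$J^{-\kappa}/M\lesssim J^{-2s}\qquad\text{and}\qquad J^{-2\kappa}\lesssim J^{-2(s-\nu)}.$$
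These conditions are $M\gtrsim n^{(2s-\kappa)/(2s+m)}$ and $\kappa\ge s-\nu$.

Let $\nu=0$. For bounded $M$, (3.1) is of order $J^m/n+J^{-2\min\{s,\kappa/2\}}$. For $M\ge\sqrt n$ we have $J^{-\kappa}/M\le J^{-2\kappa}+1/n$, so (3.1) is of order $J^m/n+J^{-2\min\{s,\kappa\}}$. Minimizing over $J$ gives the rates in Corollary 3.1.

Finally, for $\nu=1$, bounded $M$ and $\kappa\le2$, we have $\mathcal R_1\gtrsim J^{2-\kappa}/M\gtrsim1$. ∎
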